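# On Cycles and Chaos in Noisy Normalized Steepest Descent for Convex Mean-field Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study infinite-width two-layer networks trained by noisy normalized steepest descent: each neuron follows the linear minimization oracle (LMO) of its loss gradient and receives Gaussian noise. With the ordinary gradient in place of the oracle, convexity and a log-Sobolev inequality give linear convergence. We show that after normalization these hypotheses permit essentially arbitrary dynamics.

Fix a norm on $\mathbb R^d$ with $d\ge2$, a positive noise level and weight decay, and a Lipschitz vector field $\Phi$ on $\mathbb R^{d-1}$ with $\Phi(p)+p$ bounded. We construct a least-squares problem for a tanh network on which, after a transient, an affine image of the mean weight solves $\dot p=\Phi(p)$ forever, up to an arbitrarily small velocity error. This holds in continuous time and for all sufficiently small step sizes. The data are adversarial, but the log-Sobolev constant is comparable to that of weight decay alone. We obtain multistability for $d\ge2$, permanent oscillation for $d\ge3$, and, in discrete time, chaotic itineraries for $d\ge4$. A separate one-dimensional example defeats every deterministic annealing schedule from every symmetric initialization.

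## 1. Introduction

Optimizers that normalize the gradient, often in a non-Euclidean norm, are now widely used to train neural networks [6, 16]. For two-layer networks they can be studied in the mean-field limit, where training becomes the convex problem

$$\min_{\mu\in\mathcal P_2(\mathbb R^d)}\ \mathscr F(\mu):=F(\mu)+\lambda\,\mathrm{Ent}(\mu).\tag{1}$$

In this limit noisy gradient descent becomes the mean-field Langevin dynamics (MFLD). If $F$ is convex and smooth and its Gibbs measures satisfy a uniform log-Sobolev inequality (LSI), then MFLD converges linearly [7, 15]. Related work is discussed in Sec. A.

Wu, Liu, Suzuki and Cevher [1] extend this framework to steepest descent through the following oracle.

**Definition 1 (LMO).** *For a norm $\|\cdot\|$ with dual $\|\cdot\|_*$ and $\tau\in\{0,1\}$, let $\mathrm{lmo}(g;\tau)$ minimize $\langle g,y\rangle$ over $\|y\|\le\|g\|_*^\tau$. Ties are broken by any Borel rule. The normalized case is $\tau=0$.*

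They consider two noisy dynamics. The first applies the oracle to the gradient of $\mathscr F$. In continuous time it decreases $\mathscr F$ by construction, but it requires the score $\nabla\log\mu$. The second applies the oracle to the gradient of $F$ and then adds Gaussian noise [1, Eq. (87)]. This is the scheme used in their experiments, and we call it *noisy LMO descent*. Their annealing guarantee for it assumes a Wasserstein Polyak–Łojasiewicz (PL) inequality, which the theory of MFLD does not need. We therefore ask:

*How much of the convergence theory of MFLD survives for noisy LMO descent under convexity, smoothness and a uniform LSI?*

We show that linear convergence, convergence to any limit, independence of the initialization, and approximate optimality can all fail. These failures come from one construction, in which the choice of training data makes the mean weight follow a prescribed differential equation (Thm. 2). We also show that annealing does not restore a general guarantee (Thm. 5).

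## 2. Notation

We write $|\cdot|$ for the Euclidean norm and its operator norm, $\mathrm{Ent}(\mu)=\int\mu\log\mu$, and $\mathscr F^\star=\min\mathscr F$. An *instance* consists of finitely many data $(z_j,y_j)\in\mathbb R^d\times\mathbb R$, a loss weight $w>0$ and a weight decay $\alpha>0$. Its objective is

$$F(\mu)=\frac w2\sum_j\big(f_\mu(z_j)-y_j\big)^2+\frac\alpha2\int|x|^2d\mu,\qquad f_\mu(z)=\int\tanh(x^\top z)\,d\mu(x).\tag{2}$$

This functional is convex, and $g_\mu(x):=\nabla\frac{\delta F}{\delta\mu}(\mu)(x)$ is Lipschitz in $x$ and in $\mu$ for the 2-Wasserstein distance. A *uniform LSI* with constant $\zeta$ means that every Gibbs measure $\nu\propto\exp(-\frac1\lambda\frac{\delta F}{\delta\mu}(\mu))$ satisfies $\mathrm{KL}(\varphi\|\nu)\le\frac1{2\zeta}\int|\nabla\log\frac{d\varphi}{d\nu}|^2d\varphi$ for all $\varphi\ll\nu$.

In the mean-field limit, noisy LMO descent and its continuous-time version are

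$$X_{k+1}=X_k+\eta_k\,\mathrm{lmo}\big(g_{\mu_k}(X_k);\tau\big)+\sqrt{2\lambda\eta_k}\,\xi_k,\qquad \mu_k=\mathrm{Law}(X_k),\tag{3}$$

$$dX_t=\mathrm{lmo}\big(g_{\mu_t}(X_t);\tau\big)\,dt+\sqrt{2\lambda}\,dW_t,\qquad \mu_t=\mathrm{Law}(X_t).\tag{4}$$

Here the $\xi_k$ are independent standard Gaussians and $W$ is a Brownian motion. Lemma 3 shows that Eq. (4) has weak solutions, and that Eq. (3) is the limit of the $N$-particle scheme when $\mu_0$ has a density.

A *run of mesh at most $\bar\eta$* is either a weak solution of Eq. (4), or a solution of Eq. (3) with deterministic steps $0<\eta_k\le\bar\eta$ and $\sum_k\eta_k=\infty$. We require $\mathbb Ee^{c|X_0|}<\infty$ for all $c$. Iterate $k$ is placed at time $\sum_{j<k}\eta_j$. We write $m_t$ for the mean of $\mu_t$, interpolated linearly between iterates.

## 3. Noisy LMO descent at a fixed noise level

We need one property of the oracle.

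**Assumption 1 (No linear component).** *There is no $e\ne0$ for which $g\mapsto\langle e,\mathrm{lmo}(g;\tau)\rangle$ agrees almost everywhere with a linear function.*

**Condition 1 (Sufficient conditions for Asm. 1).** Asm. 1 holds for every norm when $\tau=0$. When $\tau=1$, it holds for the $\ell_p$ norms with $p\ne2$ and $d\ge2$, and for the spectral norm on matrices with at least two rows and two columns.

The proof is in Sec. B.1. Thus five of the six oracles in [1, Tab. 2] are covered, the exception being gradient descent. As in [1], the oracle acts on each particle separately.

Our main result follows. Its proof is in Sec. C.

**Theorem 2 (Prescribed dynamics).** *Let $d\ge2$, let Asm. 1 hold, and fix $\lambda,\alpha,\varepsilon>0$. Let $\Phi:\mathbb R^{d-1}\to\mathbb R^{d-1}$ be Lipschitz with $\sup_p|\Phi(p)+p|<\infty$. There are an instance with weight decay $\alpha$, an affine surjection $\mathcal L:\mathbb R^d\to\mathbb R^{d-1}$, and constants $T,\bar\eta>0$ with the following properties.*

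*(i) For every $\mu$, the function $\frac{\delta F}{\delta\mu}(\mu)$ is uniformly within $\varepsilon$ of a smooth $\frac\alpha2$-strongly convex function. A uniform LSI holds with $\zeta=\frac{\alpha}{2\lambda}e^{-2\varepsilon/\lambda}$.*

*(ii) For every run of mesh at most $\bar\eta$, there is $s_0\ge0$ such that $p(s):=\mathcal L(m_{Ts})$ satisfies*

$$|p'(s)-\Phi(p(s))|\le\varepsilon\qquad\text{for a.e. }s\ge s_0.\tag{5}$$

*(iii) There are Gaussian laws $\mu_0^a$, $|a|\le1$, with a common nondegenerate covariance and means affine in $a$, from which every such run has $p(0)=a$ and $s_0=0$.*

*(iv) Every run of mesh at most $\bar\eta$ satisfies*

$$\liminf_{t\to\infty}F(\mu_t)\ge F(\delta_0)+\frac1\varepsilon,\qquad \liminf_{t\to\infty}\mathscr F(\mu_t)\ge\mathscr F^\star+\frac1\varepsilon.$$

Every Lipschitz field on a compact set extends to an admissible $\Phi$. Part (iv) says that the trained network is eventually much worse, in objective value, than the network with all weights zero.

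**Remark 3.** On the same instance, MFLD reduces $\mathscr F-\mathscr F^\star$ at least by the factor $e^{-2\lambda\zeta t}$ [7, 15], and $2\lambda\zeta\to\alpha$ as $\varepsilon\to0$. Since MFLD is Eq. (4) with the $\ell_2$ norm and $\tau=1$, Asm. 1 cannot be dropped.

Particular choices of $\Phi$ give the following statements, proved in Sec. D.

**Corollary 4.** *Let Asm. 1 hold and fix $\lambda,\alpha,\varepsilon>0$. Each behavior below occurs on an instance satisfying Thm. 2(i), for all sufficiently small meshes.*

*(a) (Multistability, $d\ge2$.) Any prescribed finite number of suitable Gaussian initializations produce means that stay a positive distance apart for all time.*

*(b) (Oscillation, $d\ge3$.) From a suitable Gaussian initialization, a planar affine image of $m_t$ stays in an annulus and winds around it forever. In particular, $\mu_t$ has no weak limit.*

*(c) (Chaos, $d\ge4$, discrete time.) There are disjoint compact subsets $Q_0,Q_1$ of a disc in $\mathbb R^3$ with the following property. For every step sequence and every binary sequence $(i_k)_{k\ge0}$, some Gaussian initialization makes a fixed three-dimensional affine image of $m_t$ cross the disc infinitely often, with its $k$-th crossing in $Q_{i_k}$.*

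**Idea of the proof.** Add to the potential a small, rapidly oscillating function $U$. Gaussian noise spreads the particles over many oscillations, so they respond to the local average of the drift. For a linear oracle, $\nabla U$ averages to zero. Under Asm. 1, we can choose $\nabla U$ with mean zero while its image under the oracle has a prescribed small mean, which may vary with position. The averaged drift then need not be a gradient.

A single confined diffusion would still be expected to equilibrate, so we also use the interaction. We arrange that the relative positions of particles evolve by a stable matrix $A$, while their mean evolves by $A-\Gamma$. The term $\Gamma$ comes from the squared loss. We choose $A$ so that $A-\Gamma$ has rank one. The particles then stay together, while their mean has $d-1$ neutral directions in which to follow $\Phi$.

**Relation to the guarantees of [1].** Our theorem does not concern the score-based flow of [1, Thm. 4]. The statement of [1, Thm. 10] names their Eq. (87), but its proof uses the score-based drift of their Eqs. (5) and (27). That theorem also assumes reverse Hölder and score regularity conditions, which we do not impose. Part (iv) shows that, for the mean-field limit of Eq. (87), their Assumptions 1–3 alone give no error bound that vanishes with the step size.

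For $\tau=0$, the adaptive rule of [1, Alg. 1] produces steps of order $k^{-1/2}$. These eventually fall below $\bar\eta$, so (ii) and (iv) also apply to them.

## 4. Annealed dynamics

For convex objectives such as Eq. (2), MFLD with slowly decreasing noise minimizes $F$ [7]. The analogous result for noisy LMO descent [1, Thm. 15] assumes a PL inequality and two conditions along the trajectory. Convexity cannot replace these hypotheses, whatever the schedule. The proof is in Sec. E.

**Theorem 5.** *Let $d=1$, $\|\cdot\|=|\cdot|$ and $\tau=0$. For every $H>0$ there is an instance with $\alpha=1$ such that*

$$F(\mu_t)-\inf F\ge H\qquad\text{at all times}$$

*for every symmetric $\mu_0\in\mathcal P_2(\mathbb R)$. This holds for every solution of Eq. (4) with a deterministic, locally integrable schedule $\lambda_t\ge0$. It also holds for Eq. (3) with any deterministic $\lambda_k\ge0$ and $0<\eta_k\le\frac12$.*

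## 5. Conclusion

Convexity, smoothness and a uniform LSI do not imply convergence of noisy normalized steepest descent in the mean-field limit. A convergence theory for this algorithm must exclude perturbations of the potential that are arbitrarily small in the supremum norm and harmless to MFLD.

Our examples are worst-case constructions. We do not bound the number of data, the labels, the loss weight or the smoothness constant. The infinite-time statements concern infinite width, and Lemma 3 transfers the discrete dynamics to large finite width only on finite horizons. It remains open whether oscillation occurs for natural data distributions, and whether the dimensions in Cor. 4 can be lowered.

## Contents of the Appendix

- Sec. A discusses earlier work and the origin of our tools.
- Sec. B proves Condition 1 and three auxiliary lemmas.
- Secs. C, D and E prove Thm. 2, Cor. 4 and Thm. 5.

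## Appendix A. Further detail on related work

### A.1. Steepest descent

Besides [1], flows of measures related to normalized descent and Muon are developed in [14, 17, 24]. Noiseless mean-field Adam is studied in [8], and [23] gives a nonconvergent continuous-time AdamW trajectory on a strictly convex function.

The closest precedents for our first mechanism are [10] and [12]. Karimireddy et al. [10] show that skewed gradient noise biases sign descent and can prevent convergence on convex problems. Kong and Tao [12] show that small oscillations of the objective act like gradient noise when the step size is too large to resolve them. In our construction the gradients are exact, and the effect persists on a fixed instance as the step size tends to zero.

The idea of hiding a non-gradient field in a gradient comes from Alberti's theorem [2]. We implement it with gradient Young measures [11]. Lemma 2 is a bias-free, gradient version of uniform approximation on noncompact domains, as studied in [22].

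### A.2. Mean-field diffusions and prescribed dynamics

Periodic solutions of McKean–Vlasov equations are known for models that are not gradient flows [13, 19]. The principle that a dissipative coupling can destabilize a stable system goes back to Turing, and Smale used it to produce oscillations [21]. Realizing prescribed vector fields along neutral directions is an established method for parabolic equations [18]. Arbitrary dynamics have also been embedded in learning in games [3]. Here the algorithm, the activation and the noise level are fixed, and the dynamics must come from a single convex least-squares objective.

## Appendix B. Auxiliary results

Put $\psi(g)=\|g\|_*^{1+\tau}/(1+\tau)$. The negatives of the minimizers in Definition 1 form the subdifferential $\partial\psi(g)$. Below, $\phi$ is any Borel selection of $\partial\psi$. It satisfies $|\phi(g)|\le C(1+|g|)^\tau$. At almost every point it is continuous and equals $\nabla\psi$, so it is almost everywhere odd and positively $\tau$-homogeneous.

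### B.1. Proof of Condition 1

For $\tau=0$, a linear component of the bounded map $\phi$ must vanish. Then $\partial_e\psi=0$ almost everywhere, so $\psi$ is constant along $e$. This forces $e=0$.

For $\tau=1$, the vectors $e$ with $\langle e,\phi\rangle$ linear form a subspace. It is invariant under every orthogonal map preserving the norm. Signed permutations act irreducibly on $\mathbb R^d$, and left and right orthogonal multiplications act irreducibly on matrices. If the subspace were nonzero, it would therefore be the whole space, and $\psi$ would be quadratic. None of the listed norms comes from an inner product. ∎

### B.2. Prescribing the averaged oracle

We use the following theorem of Kinderlehrer and Pedregal [11].

> Let $O\subset\mathbb R^d$ be a bounded Lipschitz domain. Let $(\nu_x)_{x\in O}$ be a measurable family of mean-zero probability measures on $\mathbb R^d$, supported in one ball. Then there are scalar functions $U_n\rightharpoonup^*0$ in $W^{1,\infty}(O)$ such that $f(\nabla U_n)\rightharpoonup^*\int f\,d\nu_x$ in $L^\infty(O)$ for every continuous $f$.

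This is the scalar case of their characterization. Its Jensen condition is automatic, since quasiconvexity is then convexity.

**Lemma 1.** *Under Asm. 1 there is a symmetric positive definite matrix $M$, depending only on the norm and $\tau$, with the following property. Let $\Omega$ be a centered open ball, let $\beta:\Omega\to\mathbb R^d$ be bounded, Borel and even, and let $G,\delta>0$. Then there are*

- *a number $R\ge1$;*
- *odd functions $U_n\in C_c^\infty(\Omega)$ with $\|U_n\|_\infty\to0$ and $\sup_n\|\nabla U_n\|_\infty<\infty$;*
- *a map $\Psi(x,g)$, Borel in $x$ and continuous in $g$,*

*such that:*

*(a) $|\Psi(x,g)-Mg+\beta(x)|\le\delta$ for $x\in\Omega$ and $|g|\le G$.*

*(b) If bounded continuous fields $g_n$ converge uniformly to $g$ along a subsequence, then along that subsequence $R^{1-\tau}\phi(g_n+\nabla U_n)\rightharpoonup^*\Psi(\cdot,g(\cdot))$ in $L^\infty(\Omega)$, for every selection $\phi$.*

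**Proof.** *The linear part.* Let $Z$ have a smooth, even, compactly supported density that is positive near $0$. The function $\bar\psi(g)=\mathbb E\psi(g+Z)$ is smooth, even and convex. Set $M=\nabla^2\bar\psi(0)$.

Suppose $e^\top Me=0$ with $e\ne0$. Then the nonnegative measure $\partial_e^2\psi$ vanishes near the origin, so $\psi$ is affine there on segments parallel to $e$. This contradicts $\psi(se)=|s|^{1+\tau}\psi(e)$. Hence $M\succ0$.

*The offset.* Let $\mathcal W$ be the set of vectors $\int\phi f$, where $f$ ranges over bounded, compactly supported probability densities with mean zero. It is convex and symmetric. If it is not a neighborhood of $0$, it lies in some hyperplane $e^\perp$.

In that case, take any bounded, compactly supported $f$ with $\int f=0$ and $\int gf(g)\,dg=0$. Adding a small multiple of $f$ to the uniform density on a large centered ball shows that $\int\langle e,\phi\rangle f=0$. Thus $\langle e,\phi\rangle$ is almost everywhere affine. Being odd, it is linear, contrary to Asm. 1.

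So there are $c_1>0$ and densities $f_{\pm i}$ of the above kind with $\int\phi f_{\pm i}=\pm c_1e_i$. Choose $\Lambda>d\|\beta\|_\infty/c_1$, and let $Z_x$ have density

$$\frac1{2d}\sum_{i=1}^d\sum_\pm\Big(1\mp\frac{d\,\beta_i(x)}{\Lambda c_1}\Big)f_{\pm i}.$$

Then $\mathbb EZ_x=0$ and $\Lambda\,\mathbb E\phi(Z_x)=-\beta(x)$.

*The mixture.* For large $R$, put $\pi=\Lambda R^{-1-\tau}<1$ and

$$\nu_x=(1-\pi)\,\mathrm{Law}(RZ)+\pi\,\mathrm{Law}(R^2Z_x).$$

By homogeneity,

$$\Psi(x,g):=R^{1-\tau}\!\int\phi(g+z)\,d\nu_x(z)=(1-\pi)R\,\nabla\bar\psi(g/R)+\Lambda\,\mathbb E\phi(g/R^2+Z_x).$$

The finitely many maps $g\mapsto\int\phi(g+z)f_{\pm i}(z)\,dz$ are continuous. Hence, as $R\to\infty$, the right side tends to $Mg-\beta(x)$ uniformly over $x\in\Omega$ and $|g|\le G$. Fix $R$ so that (a) holds.

*The oscillations.* Apply the quoted theorem to $(\nu_x)$ on the half ball $\Omega\cap\{x_1>0\}$. The resulting $U_n$ tend to zero uniformly. Cut them off in a boundary layer of width $\|U_n\|_\infty^{1/2}$ and mollify at a sufficiently small scale. This changes the gradients by a bounded sequence that tends to zero in measure, so the weak limits are unchanged. Extend the functions oddly. Since $\nabla U_n$ is even and $\nu_{-x}=\nu_x$, the conclusion of the quoted theorem holds on $\Omega$.

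Finally, let $X$ have any probability density on $\Omega$. Then $(X,\nabla U_n(X))$ converges in law to $(X,Z')$, where $Z'$ has conditional law $\nu_X$. The uniformly bounded variables $g_n(X)+\nabla U_n(X)$ therefore converge in law to $g(X)+Z'$, which has a density. Since $\phi$ is locally bounded and almost everywhere continuous, the expectations of $\phi$ converge. This proves (b). ∎

### B.3. Realizing a potential by training data

**Lemma 2.** *Let $U$ be smooth and odd, with $\nabla U$ compactly supported. For every $\delta>0$ there is a finite sum $\tilde U(x)=\sum_j\kappa_j\tanh(x^\top z_j)$ with $\sup_{\mathbb R^d}|\nabla\tilde U-\nabla U|\le\delta$.*

**Proof.** We first show that the functions $s\mapsto\operatorname{sech}^2(cs)$, $c>0$, span a dense subspace of $C_0([0,\infty))$. Suppose a finite signed measure $\nu$ annihilates them. Letting $c\to\infty$ gives $\nu(\{0\})=0$. Let $\tilde\nu$ be its image under the logarithm, and put $k(t)=\operatorname{sech}^2(e^t)$. Differentiation gives

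$$\int k'(t+s)\,d\tilde\nu(s)=0\qquad\text{for all }t.$$

The function $k'$ is nonzero and decays exponentially, so its Fourier transform has isolated zeros. The continuous Fourier transform of $\tilde\nu$ must therefore vanish, and $\nu=0$.

Consequently, for every unit vector $\vartheta$ and even $q\in C_0(\mathbb R)$, the field $\vartheta\,q(\vartheta^\top x)$ is a uniform limit of gradients of tanh sums. This settles $d=1$.

For $d\ge2$, oddness implies that $U$ itself has compact support. Write $U(x)=\int a(z)\sin(z^\top x)\,dz$ with $a$ a Schwartz function. If $\varsigma$ is the uniform probability measure on the sphere, then

$$\nabla U(x)=\int\vartheta\,q_\vartheta(\vartheta^\top x)\,d\varsigma(\vartheta),\qquad q_\vartheta(s)=|\mathbb S^{d-1}|\int_0^\infty a(r\vartheta)r^d\cos(rs)\,dr.$$

Each $q_\vartheta$ is even, and $\vartheta\mapsto q_\vartheta$ is continuous into $C_0(\mathbb R)$. Replace $\varsigma$ by finitely supported probability measures $\varsigma_l$ converging weakly to it. The resulting fields converge to $\nabla U$ locally uniformly.

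If $|x_l|\to\infty$ and $x_l/|x_l|\to e$ along a subsequence, then the integrand at $x_l$ tends to zero uniformly on $\{|\vartheta^\top e|>\epsilon\}$. Its integrals against both $\varsigma_l$ and $\varsigma$ thus have limiting size at most $C\varsigma(|\vartheta^\top e|\le\epsilon)$, which vanishes as $\epsilon\to0$. So the convergence is uniform on $\mathbb R^d$. It remains to approximate each of the finitely many terms as above. ∎

For $\omega>0$, define

$$E(\mu)=\sum_j\Big[\kappa_jf_\mu(z_j)+\frac\omega2f_\mu(z_j)^2\Big].\tag{6}$$

Up to a constant, this is a squared loss with weight $\omega$ and labels $-\kappa_j/\omega$. The gradient of its first variation differs from $\nabla\tilde U$ by at most $\omega\sum_j|z_j|$, uniformly in $x$ and $\mu$.

### B.4. Existence, continuity and the particle limit

**Lemma 3.** *Fix an instance and $\lambda>0$.*

*(a) Eq. (4) has a weak solution for every initial law allowed in a run.*

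*(b) In Eq. (3), started from a Gaussian with fixed nondegenerate covariance, the mean of each iterate depends continuously on the initial mean.*

*(c) Suppose $\mu_0$ has a density. Run $N$ particles, initialized independently from $\mu_0$, with their empirical measure in place of $\mu_k$. For each $k$, this empirical measure converges weakly in probability to $\mu_k$.*

**Proof.** Write $g_\mu(x)=g(x,r)$, where $r=(f_\mu(z_j))_j$. For fixed $r$, the map $g(\cdot,r)$ is real analytic, and its Jacobian tends to $\alpha I$ along a generic ray. It is therefore a local diffeomorphism outside a null set, and preimages of null sets are null. So $\phi\circ g$ is jointly continuous at $(x,r)$ for almost every $x$.

By the continuous mapping theorem, the one-step map $\mu_k\mapsto\mu_{k+1}$ is weakly continuous at every measure with a density. Induction gives (b), since second moments are bounded locally uniformly in the initial mean. It also gives (c), since the empirical average of a bounded test function has conditional variance $O(1/N)$ at each step.

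For (a), fix a continuous path $r$ on $[0,1]$ with coordinates in $[-1,1]$. The SDE with drift $-\phi(g(x,r_t))$ has linear growth. By Girsanov's theorem it has a weak solution, unique in law, with densities at positive times [9, Sec. 5.3].

If $r^l\to r$ uniformly, the relative entropy of the path law for $r$ with respect to that for $r^l$ equals

$$\frac1{4\lambda}\,\mathbb E\int_0^1\big|\phi(g(X_t,r_t))-\phi(g(X_t,r_t^l))\big|^2dt.$$

This tends to zero by dominated convergence. Thus $r\mapsto(\mathbb E\tanh(X_t^\top z_j))_j$ is continuous. By Itô's formula its image consists of uniformly Lipschitz paths. Schauder's theorem gives a fixed point, and we repeat on successive unit intervals. ∎

## Appendix C. Proof of Thm. 2

We first work in rescaled units, with noise level $\sigma$ and the drift multiplied by $R^{1-\tau}$. Sec. C.5 restores the prescribed $\lambda$ and $\alpha$. Parameters are chosen in this order:

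1. a small $\chi\le\frac12$;
2. the objects $x_0,\Omega,R,(U_n)$;
3. a small $\sigma\le\chi$;
4. a large $n$ and a small mesh.

Constants $C$ depend only on the norm, $\tau$, $d$ and $\Phi$. Constants $C_*$ may also depend on the first two choices. Neither depends on $\sigma$, $n$, the mesh or the run.

### C.1. The target drift

Use orthonormal coordinates in which $M$ is diagonal. Choose $K=\mathrm{diag}(k_1,\dots,k_{d-1},0)$, with positive rational $k_i$, so that $\Gamma=MK$ has distinct diagonal entries $\gamma_i$. With $\mathbf 1=(1,\dots,1)^\top$,

$$\det(sI-\Gamma+\mathbf 1\mathbf c^\top)=\prod_i(s-\gamma_i)+\sum_i\mathbf c_i\prod_{j\ne i}(s-\gamma_j).$$

By Lagrange interpolation, some vector $\mathbf c$ makes this polynomial equal to $(s+1)^d$. Then

$$A:=\Gamma-\mathbf 1\mathbf c^\top$$

has negative eigenvalues, and $\varkappa:=\mathbf c^\top\mathbf 1=\operatorname{tr}\Gamma-\operatorname{tr}A>0$. Multiply $K$ and $\mathbf c$ by a small positive rational so that $|A|$, $|K|$ and $|M||K|$ are at most $\frac18$. Let $P\succ0$ solve $PA+A^\top P=-4I$.

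Let $S:\mathbb R^{d-1}\to\mathbf c^\perp$ be a linear isometry. Every $u$ is uniquely of the form $Sp+q\mathbf 1$, and we write $p=Lu$. Put $\rho=2+\sup|\Phi(p)+p|$. Choose a centered closed ball $\mathcal B$ for the $P$-inner product that contains $\{Sp+q\mathbf 1:|p|\le\rho,\ |q|\le1\}$.

The $P$-projection $\Pi$ onto $\mathcal B$ satisfies $u-\Pi u=\varpi(u)u$, where $\varpi\ge0$ and $\varpi=0$ on $\mathcal B$. Define

$$b(u)=Au+\theta S\Phi(Lu)-(u-\Pi u).$$

Here $\theta>0$ is so small that the middle term has Lipschitz constant at most $\min\{\frac18,\frac1{2|P|}\}$. The map $I-\Pi$ is monotone for the $P$-inner product, and $\Pi$ is bounded. Hence $b$ is Lipschitz and

$$\langle P(u-u'),b(u)-b(u')\rangle\le-\tfrac32|u-u'|^2,\qquad \langle u,b(u)\rangle\le-\tfrac12|u|^2+C.\tag{7}$$

### C.2. The instance

We place the dynamics near a point $x_0\in\mathbb Re_d$, chosen below, and write $u=x-x_0$. The interaction is

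$$F_{\rm int}(\mu)=\frac1{2\chi^2}\sum_{i<d}k_if_\mu(\chi e_i)^2.$$

Let $h_\mu$ be the gradient of its first variation. Since $x_i=u_i$ for $i<d$,

$$(h_\mu(x))_i=k_i\chi^{-1}\,\mathbb E_\mu[\tanh(\chi u_i)]\operatorname{sech}^2(\chi u_i),\qquad (h_\mu)_d=0.$$

We use the inequalities $|\tanh s|\le\min\{1,|s|\}$, $|\tanh s-s|\le s^2$ and $|(\operatorname{sech}^2)'|\le1$. With $B=\sqrt d/\chi$, they give

$$\begin{gathered}|h_\mu|\le|K|\min\{B,\mathbb E_\mu|u|\},\qquad \mathrm{Lip}(h_\mu)\le|K|\min\{1,\chi\,\mathbb E_\mu|u|\},\\ |\mathbb E_\mu h_\mu-K\,\mathbb E_\mu u|\le C\chi\,\mathbb E_\mu|u|^2.\end{gathered}\tag{8}$$

**The offset.** Choose $\rho_0\ge B$ so large that

$$\max\{\langle u,b(u)\rangle,\,-\tfrac12\langle u,Mu\rangle\}\le-(B+1)|u|\qquad\text{for }|u|\ge\rho_0.$$

Let $\Omega_0=\{x:|u|\le\rho_0+1\}$. For large $|x_0|$, this ball is disjoint from $-\Omega_0$. Define an even field by

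$$\beta(x)=\begin{cases}Mx_0+b(u)+Mu,&x\in\Omega_0,\\ \beta(-x),&x\in-\Omega_0,\\ Mx_0,&\text{otherwise}.\end{cases}$$

Then $\beta(x)-Mx$ equals $b(u)$ on $\Omega_0$ and $-Mu$ outside $\pm\Omega_0$. On $-\Omega_0$ it differs from $-Mu$ by an amount bounded independently of $x_0$, while $|u|\ge2|x_0|-\rho_0-1$. We can therefore fix $x_0$, with $|x_0|\ge B$, so that $\hat v_\mu(x):=\beta(x)-M(x+h_\mu(x))$ satisfies

$$\langle u,\hat v_\mu(x)\rangle\le-|u|\qquad\text{for all }\mu\text{ and }|u|\ge\rho_0.\tag{9}$$

On $\Omega_0$, this field coincides with

$$v^0_\mu(x):=b(u)-Mh_\mu(x).$$

**The oscillations.** Put $c_0=\min\{1,\frac12\min_{|g|=1}\psi(g)\}$. Choose a centered open ball $\Omega\supset\pm\Omega_0$ so large that

$$\psi(x+h)-\psi(x_0+h)\ge c_0|u|^{1+\tau}\qquad\text{for }x\notin\Omega,\ |h|\le B+1.\tag{10}$$

Apply Lemma 1 with $G=\sup_\Omega|x|+B$ and $\delta=\chi$. The averaged drift $\bar v_\mu(x):=-\Psi(x,x+h_\mu(x))$ then satisfies

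$$|\bar v_\mu-\hat v_\mu|\le\chi\qquad\text{on }\Omega.\tag{11}$$

**The data.** Apply Lemma 2 to $U_n$ with accuracy $\frac1{2n}$. Let $E_n$ be the functional in Eq. (6), with $\omega\sum_j|z_j|\le\frac1{2n}$ and $\omega\chi^2$ rational. Set

$$F_n(\mu)=\tfrac12\int|x|^2d\mu+F_{\rm int}(\mu)+E_n(\mu).$$

The weights $k_i/\chi^2$ and $\omega$ are integer multiples of one number. After repeating data points, $F_n$ therefore has the form of Eq. (2), up to a constant. Its gradient is

$$g^n_\mu(x)=x+h_\mu(x)+\nabla U_n(x)+r^n_\mu(x),\qquad|r^n_\mu|\le1/n,\tag{12}$$

where $r^n_\mu$ is a smooth gradient field.

We study runs with drift $v^n_\mu=-R^{1-\tau}\phi(g^n_\mu)$ and noise level $\sigma$. Outside $\Omega$ we have $\nabla U_n=0$. Convexity gives $\langle u,\phi(x+h)\rangle\ge\psi(x+h)-\psi(x_0+h)$, so Eq. (10) yields

$$|v^n_\mu|\le C_*(1+|u|)^\tau\ \text{ on }\mathbb R^d,\qquad \langle u,v^n_\mu\rangle\le-c_0|u|^{1+\tau}\ \text{ outside }\Omega.\tag{13}$$

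### C.3. Averaging, uniformly in time and step size

**Lemma 4.** *Fix $\sigma,H>0$. Let $\mathcal C$ consist of the probability measures $\mu$ that, for every $s\in(0,\frac12]$, lie within total variation distance $H\sqrt s$ of some probability measure of the form $\nu*\mathcal N(0,2\sigma sI)$. For every bounded Borel $f$ on $\Omega$,*

$$\lim_{n\to\infty}\ \sup_{\mu\in\mathcal C}\Big|\int_\Omega f\,(v^n_\mu-\bar v_\mu)\,d\mu\Big|=0.$$

**Proof.** For fixed $s$, the Gaussian convolutions have uniformly bounded, uniformly Lipschitz densities. Hence members of $\mathcal C$ have densities, and their restrictions form a totally bounded subset of $L^1(\Omega)$.

Suppose the claim fails along measures $\mu^n\in\mathcal C$. Pass to a subsequence on which their densities converge in $L^1(\Omega)$ to some $\varrho$, and the numbers $f_{\mu^n}(\chi e_i)$ converge. Then $h_{\mu^n}$ converges uniformly to some $h$.

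The drifts are uniformly bounded on $\Omega$. By Eq. (12) and Lemma 1(b),

$$\int_\Omega f\,v^n_{\mu^n}\,d\mu^n\longrightarrow-\int_\Omega f(x)\,\Psi(x,x+h(x))\,\varrho(x)\,dx.$$

By dominated convergence, the integrals with $\bar v_{\mu^n}$ have the same limit. This is a contradiction. ∎

**Conventions.** Along a run, write $u=X_t-x_0$ and $v=v^n_{\mu_t}(X_t)$. The symbol $\mathrm D$ denotes the forward difference quotient over the current step $\eta$. In continuous time it denotes $d/dt$, and $\eta=0$. Linear growth of the drift and Grönwall's inequality give all exponential moments on bounded time intervals, which justifies Itô's formula below.

The special initial laws are $\mathcal N(x_0+Sa,\sigma I)$ with $|a|\le1$. For runs started from them, *eventually* means at all times. For other runs it means at all sufficiently large times. In discrete time, statements about $\mu_t$ refer to the times of the iterates.

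We repeatedly use one elementary fact. If $\mathrm Dy\le-cy+c'$ from time $t_0$ on, and the mesh is at most $1/c$, then $y\le\max\{y(t_0),c'/c\}$ from that time on and $\limsup y\le c'/c$.

**Runs eventually lie in $\mathcal C$.** We first claim that

$$\mathbb E|v|^2\le C_*\qquad\text{eventually}.\tag{14}$$

For $\tau=0$ this follows from Eq. (13). For $\tau=1$, use the identity

$$\mathrm D\,\mathbb E|u|^2=2\mathbb E\langle u,v\rangle+\eta\,\mathbb E|v|^2+2d\sigma.\tag{15}$$

By Eq. (13), its right side is at most $C_*-c_0\mathbb E|u|^2$ for small mesh. The claim follows.

Realize the discrete noise as increments of $W$. Given $s\le\frac12$ and $t\ge s$, delete the drift from all steps that start in $[t-s,t)$. In continuous time, delete it on that interval. The modified position at time $t$ is the sum of a variable known at time $t-s$ and $\sqrt{2\sigma}(W_t-W_{t-s})$. Its law is therefore a convolution with $\mathcal N(0,2\sigma sI)$.

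The deleted steps have total length at most $s$. By the chain rule for relative entropy, or Girsanov's theorem, the original path law has relative entropy at most $C_*s/(4\sigma)$ with respect to the modified one. For a special initial law and $t<s$, delete all the drift. The modified law is then Gaussian with variance at least $\sigma\ge2\sigma s$.

Pinsker's inequality now shows that $\mu_t\in\mathcal C$ eventually, with $H=\sqrt{C_*/\sigma}$. This constant does not depend on $n$ or on the run.

### C.4. Following the target drift

Define

$$V(u)=\varphi\big((|u|-\rho_0)_+\big),\qquad\varphi(s)=e^s-1-s-s^2/2.$$

Then $V$ is $C^2$, $\varphi'\ge\varphi$ on $[0,\infty)$, and $|\nabla^2V(u+z)|\le Ce^{|z|}(1+V(u))$. By Sec. C.3, for large $n$ every run of small mesh eventually satisfies

$$\big|\mathbb E[1_\Omega\,f\,(v-\bar v_{\mu_t})]\big|\le\sigma\qquad\text{for }f\in\{1,u_i,\partial_iV:\ i\le d\}.\tag{16}$$

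**Step 1: confinement.** On $\Omega$, Eqs. (9) and (11) give $\langle\nabla V,\bar v_\mu\rangle\le-V/2$. Outside $\Omega$ we have $|u|\ge1$, and Eq. (13) gives, for small mesh,

$$|u+\eta v|^2\le|u|^2-c_0\eta|u|\le(|u|-c_0\eta/2)^2.$$

Thus $V(u+\eta v)\le e^{-c_0\eta/2}V(u)$ there. Taylor's formula on $\Omega$ and Eq. (16) yield

$$\mathbb EV(u+\eta v)\le(1-c_0\eta/4)\,\mathbb EV(u)+C\sigma\eta+C_*\eta^2.$$

Adding the Gaussian noise at a point $u'$ increases the expectation of $V$ by at most $C\sigma\eta(1+V(u'))$. For small $\sigma$, and then small mesh, we obtain

$$\mathrm D\,\mathbb EV\le-\tfrac{c_0}8\,\mathbb EV+C\sigma.$$

Itô's formula gives the same inequality in continuous time. The special initial laws have $\mathbb EV\le C\sigma$. Hence $\mathbb EV\le C\sigma$ eventually, for every run.

Outside $\Omega_0$ we have $(1+|u|)^2\le C_*V$. On $\Omega_0$ we have $|\bar v_\mu-v^0_\mu|\le\chi$. Split the expectation over $\Omega_0$, $\Omega\setminus\Omega_0$ and $\Omega^c$, after replacing $v$ by $\bar v_{\mu_t}$ on $\Omega$ through Eq. (16). For $f\in\{1,u_1,\dots,u_d\}$ and small $\sigma$, this gives

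$$\big|\mathbb E[f\,(v-v^0_{\mu_t})]\big|\le\chi\,\mathbb E|f|+C_*\sigma\le\chi(1+\mathbb E|f|)\qquad\text{eventually}.\tag{17}$$

By Eq. (14), we may also take the mesh so small that $\eta\le\chi$ and, eventually, $\eta\,\mathbb E|v|^2\le\chi$.

**Step 2: a moment bound independent of $\chi$.** Insert Eqs. (7), (8) and (17) into Eq. (15):

$$\mathrm D\,\mathbb E|u|^2\le-\mathbb E|u|^2+\tfrac14(\mathbb E|u|)^2+C(1+\mathbb E|u|)\le-\tfrac12\mathbb E|u|^2+C.$$

Therefore $\mathbb E|u|^2\le C$ eventually. By Eq. (8), $\mathrm{Lip}(h_{\mu_t})\le C\chi$ eventually.

**Step 3: concentration around the mean.** Put $\bar u=\mathbb Eu$ and $\Sigma=\mathbb E\langle P(u-\bar u),u-\bar u\rangle$. Since $u-\bar u$ has mean zero, we may subtract the constant $v^0_{\mu_t}(x_0+\bar u)$ in the next inner product. Eq. (7) and Step 2 give, for small $\chi$,

$$\mathbb E\langle P(u-\bar u),v^0_{\mu_t}(X_t)\rangle\le-\mathbb E|u-\bar u|^2.$$

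Together with Eq. (17), this yields

$$\mathrm D\Sigma\le2\mathbb E\langle P(u-\bar u),v\rangle+|P|\eta\,\mathbb E|v|^2+2\sigma\operatorname{tr}P\le-\frac2{|P|}\Sigma+C\chi.$$

The special initial laws have $\Sigma\le C\chi$. Thus $\mathbb E|u-\bar u|^2\le C\chi$ eventually.

**Step 4: the equation for the mean.** By Eqs. (8) and (17), Step 3 and the Lipschitz continuity of $b$,

$$\mathrm D\bar u=\mathbb Ev=b(\bar u)-\Gamma\bar u+O(\sqrt\chi).$$

The right side is bounded by $C$, and $\eta\le\chi$. So the linear interpolation of $\bar u$ satisfies the same equation almost everywhere. Write $\bar u=Sp+q\mathbf 1$. Since $A-\Gamma=-\mathbf 1\mathbf c^\top$,

$$\dot p=\theta\Phi(p)-\varpi(\bar u)p+O(\sqrt\chi),\qquad \dot q=-(\varkappa+\varpi(\bar u))q+O(\sqrt\chi).$$

The implied constants are of type $C$. Choose $\chi$ so that both errors are at most $\min\{\theta,\theta\varepsilon,\varkappa/2\}$. Then $|p|$ decreases at rate at least $\theta$ while $|p|\ge\rho$, and $|q|$ decreases at rate at least $\varkappa/2$ while $|q|\ge1$. The special initial laws have $p(0)=a$ and $q(0)=0$. Consequently $\bar u\in\mathcal B$ eventually, and then $\varpi(\bar u)=0$. We conclude that

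$$|\dot p-\theta\Phi(p)|\le\theta\varepsilon\qquad\text{eventually, almost everywhere}.\tag{18}$$

### C.5. Proof of the main theorem

Define $\ell>0$ by $\alpha^\tau\ell^{1+\tau}=\lambda R^{1-\tau}/\sigma$. Up to a constant, let $F(\mu)=\alpha\ell^2F_n(\tilde\mu)$, where $\tilde\mu$ is the image of $\mu$ under $x\mapsto x/\ell$. This is an instance with weight decay $\alpha$, and $g_\mu(x)=\alpha\ell\,g^n_{\tilde\mu}(x/\ell)$.

The substitution $\tilde X=X/\ell$, $\tilde t=\lambda t/(\sigma\ell^2)$ turns Eqs. (3) and (4) into the dynamics analyzed above, with selection $\phi(g)=-(\alpha\ell)^{-\tau}\mathrm{lmo}(\alpha\ell g;\tau)$. Note that $\ell$ is fixed before $n$, and that $\ell\to\infty$ as $\sigma\to0$.

**Parts (ii) and (iii).** These follow from Eq. (18), with

$$\mathcal L(x)=L(x/\ell-x_0),\qquad T=\frac{\sigma\ell^2}{\lambda\theta},\qquad\mu_0^a=\mathcal N\big(\ell(x_0+Sa),\ell^2\sigma I\big).$$

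**Part (i).** By Eqs. (8) and (12), the first variation of $F_n$ is the sum of a $\frac78$-strongly convex function, the function $U_n$, and a $\frac1n$-Lipschitz function. Following Miclo's smoothing argument (see [5]), convolve the last term with $\mathcal N(0,I)$. This changes it by at most $\sqrt d/n$, and the result has Hessian norm at most $1/n$.

For $n\ge3$, the first variation of $F$ is therefore within $\alpha\ell^2(\|U_n\|_\infty+\sqrt d/n)$ of a smooth $\frac\alpha2$-strongly convex function. This distance is at most $\varepsilon$ for large $n$. The Bakry–Émery criterion gives LSI constant $\alpha/(2\lambda)$ for the Gibbs measure of the convex function. The Holley–Stroock perturbation theorem costs a factor of at most $e^{2\varepsilon/\lambda}$ [4].

**Part (iv).** We have $F_n(\delta_0)=0$ and

$$F_n(\mu)\ge\tfrac12\mathbb E_\mu|x|^2-\|U_n\|_\infty-\tfrac1n\mathbb E_\mu|x|.$$

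For large $n$, it follows that $F(\mu)\ge F(\delta_0)+\frac\alpha4\mathbb E_\mu|x|^2-1$.

The functional $\frac\alpha8\mathbb E_\mu|x|^2+\lambda\,\mathrm{Ent}(\mu)$ is bounded below by a constant depending only on $\alpha,\lambda,d$. Also, $F(\mathcal N(0,I))=F(\delta_0)+\alpha d/2$, because a symmetric law gives the zero network. Hence

$$\mathscr F(\mu)-\mathscr F^\star\ge\tfrac\alpha8\mathbb E_\mu|x|^2-C(\alpha,\lambda,d).$$

By Step 2 and $|x_0|\ge\sqrt d/\chi$, every run eventually has $|m_t|\ge\ell(|x_0|-C)\ge\ell$, provided $\chi$ is small. Taking $\sigma$ small enough proves both bounds. ∎

## Appendix D. Proof of Cor. 4

In each case we prescribe a field on a compact set and extend it to a Lipschitz field equal to $-p$ outside a larger ball. In any remaining coordinates we use $\dot p_i=-p_i$. We then apply Thm. 2(iii), decreasing $\varepsilon$ as needed.

**(a)** Take a scalar field with the required number of hyperbolic sinks in $(-1,1)$. Choose small disjoint closed intervals around them, at whose endpoints the field points strictly inward. For small $\varepsilon$, Eq. (5) makes each interval forward invariant.

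**(b)** In polar coordinates, take $\dot r=\frac12-r$ and $\dot\vartheta=1$ on $\frac14\le r\le\frac34$. For $\varepsilon\le\frac18$, Eq. (5) keeps the trajectory in this annulus and gives $\dot\vartheta\ge\frac12$. Thus $m_t$ does not converge. Second moments are bounded by Step 2 of Sec. C.4, so weak convergence of $\mu_t$ is also impossible.

**(c)** We use Smale's horseshoe [20]. It is a diffeomorphism $\mathcal H$ of a disc, isotopic to the identity. In suitable coordinates the disc contains $[-1,1]^2$, with two disjoint closed vertical strips $Q_0,Q_1$. The map sends each strip into $\mathbb R\times(-1,1)$. It sends one vertical side of each strip to the left of the square, and the other to the right.

Embed the suspension of $\mathcal H$ as a smooth field on a solid torus inside the unit ball of $\mathbb R^3$, with constant angular speed. For small $\varepsilon$, a solution of Eq. (5) starting in the square has angular speed bounded below through its next crossing of the disc. By Grönwall's inequality, that crossing is within $C\varepsilon$ of the image of its starting point under $\mathcal H$.

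Fix the step sequence, and let $a$ range over the horizontal midline of the square. We construct nested compact intervals $I_k$ with two properties:

- For $a\in I_k$, crossings $0,\dots,k$ lie in $Q_{i_0},\dots,Q_{i_k}$, respectively.
- As $a$ ranges over $I_k$, crossing $k$ traces a continuous path joining the vertical sides of $Q_{i_k}$.

Take $I_0$ to be the part of the midline in $Q_{i_0}$. Given $I_k$, crossing $k+1$ depends continuously on $a$, by Lemma 3(b) and the lower bound on the angular speed. For small $\varepsilon$, it traces a path in $\mathbb R\times(-1,1)$ from one side of the square to the other. This path contains a subpath in $Q_{i_{k+1}}$ joining its vertical sides, which defines $I_{k+1}$. Any $a\in\bigcap_kI_k$ has the required itinerary. ∎

## Appendix E. Proof of Thm. 5

Put $H'=2H+46$. Let $U$ be smooth, odd and nonincreasing, with $U=0$ on $[-5,5]$ and $U=-H'$ on $[6,\infty)$. By Lemma 2 and Eq. (6) with small $\omega$, there is an instance with $\alpha=1$ such that $|g_\mu(x)-x-U'(x)|\le\frac12$ and, up to a constant,

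$$F(\mu)=\int\big(\tfrac12x^2+\tilde U(x)\big)d\mu+r(\mu),\qquad|\tilde U(x)-U(x)|\le\tfrac12|x|,\qquad0\le r\le1.$$

In particular, $g_\mu>0$ on $[1,5]\cup[6,\infty)$, so the drift equals $-1$ there. Elsewhere it is at most $1$.

Let $\bar b$ equal $1$ on $(-\infty,1]\cup[5,6]$, equal $-1$ on $[2,3]\cup[7,\infty)$, and be linear on the intervals in between. It dominates the drift for every $\mu$. It is also $2$-Lipschitz and satisfies $\bar b(8-x)=-\bar b(x)$.

Let $Y$ have drift $\bar b$, the same noise as $X$, and initial value $Y_0=X_0+4$. Then $X\le Y$ at all times. In continuous time this follows from $\frac d{dt}(X-Y)_+\le2(X-Y)_+$. In discrete time it follows by induction, since $x\mapsto x+\eta_k\bar b(x)$ is nondecreasing.

The law of $Y$ is symmetric about $4$ at all times. Therefore $\mu_t((5,\infty))\le\frac12$. Since $U\ge0$ on $(-\infty,5]$ and $U\ge-H'$ everywhere,

$$F(\mu_t)\ge-\tfrac12H'-\tfrac18,\qquad\inf F\le F(\delta_6)\le22-H'.$$

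The gap is at least $H'/2-23=H$. ∎
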